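# The Optimal Merge for Delayed Averaging: An Exact Consensus Threshold for Local SGD with Hidden Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local SGD with delayed averaging (DaSGD) starts an all-reduce every $\tau$ steps and keeps computing for the $d$ steps that it takes. It then merges the stale result, retaining a proportion $\xi$ of each local model. We determine when any merge can keep the workers together. We assume identical data, curvature in $[-\ell,L]$ with $0<\ell\le L$, a constant learning rate $\eta\le1/L$, and unrestricted dimension. A merge may be nonlinear and randomized, provided that it preserves DaSGD's recursion for the averaged model.

For all $\tau,d\ge1$ and $0<\xi\le1$ we identify a critical number $\rho_*$. If $\rho_*<1$, a linear merge keeps the consensus error proportional to the noise variance. If $\rho_*>1$, every merge amplifies arbitrarily small noise exponentially on some objective, and $\rho_*$ is the best possible growth factor per round. For $d\le\tau$,
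$$\rho_*=\xi(1+\eta\ell)^{\tau-d}\max_{w\in\mathcal D}\operatorname{Im}w^d,$$
where $\mathcal D$ is the complex disc with diameter $[1-\eta L,1+\eta\ell]$. One scalar gain attains this value with no extra communication. For $\xi=1$ and $\tau=d$, it tolerates learning rates of order $\min\{1/L,1/(d\sqrt{\ell L})\}$, whereas the standard delay correction loses consensus above $\pi/(dL)$. For $\xi=\tau=1$ and $\ell=L$, the threshold over all merges is $\eta L=2\sin(\pi/(4d+2))$.

## I. Introduction

Data-parallel training loses time whenever workers wait for an all-reduce. Zhou et al. [1] proposed DaSGD to remove this wait. Workers continue to take local steps while their models are being averaged. When the average arrives, each worker blends it with its current model, which receives weight $\xi$.

The processors are then always busy, but the gradients computed during communication enter the averaged model only with weight $\xi$. Keeping all of this work requires $\xi=1$, and at that value DaSGD ignores the average. Other merges keep all of the work and still pull the workers together [6]–[8]. This raises the question of how far the merge can be improved.

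We answer it for the consensus error, which measures how far the local models are from their average. Bounding this error is what allows the averaged model to be analyzed as perturbed SGD. The contributions are as follows.

- For every period and delay, we find the exact consensus threshold over all merges that preserve the recursion of the averaged model. The lower bound is high-dimensional and allows unlimited memory, bandwidth and computation.
- For $d\le\tau$, the range considered in [1], we give a closed form and an optimal merge with one scalar gain.
- For $\xi=1$ and $\tau=d$, the threshold is governed by the geometric mean $\sqrt{\ell L}$. For long delays, the optimal gain enlarges the stable range of the standard correction by a factor of order at least $\sqrt{L/\ell}$.
- For $\xi=1$, we prove convergence throughout the stable range. A two-worker example shows that DaSGD, and the standard correction when $\ell=L$, can stay away from stationary points once their own thresholds are crossed.

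Section II reviews earlier work. Section III gives the model and the main results. Section IV compares merges, Section V discusses design and limitations, and Section VI concludes. All proofs are in the Appendix.

## II. Background and Related Work

### A. Local SGD

In Local SGD, workers take $\tau$ independent steps and then wait for their average [2], [3]. The usual nonconvex analysis applies the descent lemma to the averaged model and bounds the consensus error when $\eta L\tau$ is small. Each blocking average resets this error to zero. A delayed average does not, because the workers have moved since it was taken.

### B. SGD Algorithms That Hide Communication

*1) Blending.* DaSGD [1], Overlap Local-SGD [4] and Streaming DiLoCo [5] interpolate between the current local model and a stale global model.

*2) Delay correction.* CoCoD-SGD [6] adds each worker's recent progress to the stale average. Delayed Gradient Averaging [7] replaces old local gradients by their averages. LOSCAR-SGD [8] combines delay correction with sparse averaging, and AsyncMesh [9] estimates how far the average has moved. These works analyze particular rules. To our knowledge, the best possible rule has not been identified.

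### C. Lower Bounds and Limits of Feedback

Lower bounds are known for the error of Local SGD [10], for intermittent communication [11], and for running time under latency [12]. They describe orders of complexity and do not locate a stability threshold.

The closest results are in control theory. Qi, Qiu and Chen [13] use analytic interpolation to obtain delay limits for consensus of linear agents under linear protocols. Xie and Guo [14] find a sharp limit on the Lipschitz uncertainty that any feedback can handle in a scalar system. The principle that nonlinear controllers need not beat linear ones against unstructured uncertainty is classical [15]. Here the uncertainty must come from one fixed objective shared by all workers.

We borrow three tools: the treatment of a gradient as a sector-bounded feedback [16], the matrix completion theorem of Arveson and Parrott [17], [18], and the hidden random directions used in oracle lower bounds [19].

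## III. Optimal Delayed Averaging

### A. Update Rule

Fix $M\ge2$ workers, integers $\tau,d\ge1$, and $\xi\in(0,1]$. Put $\xi_t=\xi$ if $t\equiv d\pmod\tau$, and $\xi_t=1$ otherwise. All workers start at $x_0$. Let $\mu_t=\frac1M\sum_m x_t^m$, with $\mu_t=x_0$ for $t\le0$. For $t\ge1$,
$$\hat x_t^m=x_{t-1}^m-\eta g_{t-1}^m,\qquad x_t^m=\xi_t\hat x_t^m+(1-\xi_t)\mu_{t-d}+u_t^m,\qquad \sum_m u_t^m=0.\tag{1}$$
By time $t$, the network can have delivered the gradients $g_s^m$ with
$$s<\nu(t):=\tau\max\{0,\lfloor(t-d)/\tau\rfloor\}.$$

A **merge rule** chooses the corrections $u_t^m$ as arbitrary measurable functions of these gradients, from all workers, and of a random seed. It may know $x_0$ and all parameters. The zero-sum condition makes $\mu_t$ obey the same recursion as in DaSGD. For $\xi=1$, this recursion is $\mu_{t+1}=\mu_t-\frac\eta M\sum_m g_t^m$.

For $d\le\tau$, the rule with **gain** $\alpha\in\mathbb R$ uses
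$$u_t^m=\xi\alpha\,(\mu_{t-d}-x_{t-d}^m)\quad\text{when }t\equiv d\pmod\tau,\tag{2}$$
and $u_t^m=0$ otherwise. It needs one model all-reduce per round and one stored model per worker. DaSGD is $\alpha=0$. The standard delay correction is $\xi=\alpha=1$. When $d=\tau$, each all-reduce starts just after the preceding merge.

### B. Assumptions

Throughout, $0<\ell\le L$ and $0<\eta\le1/L$. Define
$$h=\frac{L-\ell}2,\qquad c=1-\eta h,\qquad r=\frac{\eta(L+\ell)}2,\qquad b=c+r=1+\eta\ell .$$
Thus $\frac12\le c\le1$. A problem, in any finite dimension, is **admissible** if it satisfies the following conditions.

- *Curvature:* $x\mapsto\nabla F(x)-hx$ is $\frac{L+\ell}2$-Lipschitz. For twice differentiable $F$, this means $-\ell I\preceq\nabla^2F\preceq LI$.
- *Lower bound:* $\Delta:=F(x_0)-\inf F<\infty$.
- *Noise:* given the past, the $g_t^m$ are independent, with means $\nabla F(x_t^m)$ and variances at most $\sigma^2$.

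For $\ell=L$, these are the conditions of [1] on the objective and the noise, with its relative-noise parameter set to zero. Define the consensus error and the diameter by
$$V_t=\frac1M\sum_m\mathbb E\|x_t^m-\mu_t\|^2,\qquad D_t=\max_{m,m'}\|x_t^m-x_t^{m'}\|.$$
A rule is **stable** if there is a constant $C$ such that $V_t\le C\eta^2\sigma^2$ for all $t$, all $\sigma$ and all admissible problems.

### C. Consensus Threshold

A merge cannot correct a disagreement whose direction has not yet been reported. A difficult objective therefore keeps turning the disagreement into new directions. A direction that first appears at the start of a round remains unreported for $n=\tau+d-1$ steps. The next definition records its amplitude during that time.

A **profile** is a nonzero vector $(p_1,\dots,p_n)\in\mathbb R^n$, extended by zero to all other integer indices. Put $k_s=p_{s+1}/\xi_{s+1}-cp_s$ for $0\le s<n$, and $k_s=0$ otherwise. The profile **sustains** $\rho>0$ if
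$$\sum_{j\in\mathbb Z}\rho^{2j}k_{t-j\tau}^2\le r^2\sum_{j\in\mathbb Z}\rho^{2j}p_{t-j\tau}^2\qquad(t=0,\dots,\tau-1).\tag{3}$$
Let $\rho_*$ be the supremum of the sustained values, with $\sup\emptyset=0$.

**Theorem 1 (Limit of All Merge Rules).** The constants $C$ below depend only on $\eta,L,\ell,\tau,d,\xi$ and $\rho$.

(a) For every $\rho>\rho_*$, there is a linear merge rule such that, on every admissible problem,
$$V_t\le C\eta^2\sigma^2\sum_{i=0}^{\lfloor t/\tau\rfloor}\rho^{2i}\qquad\text{for all }t.$$

(b) Let $1<\rho<\rho_*$, $\sigma>0$ and $A\ge\eta\sigma$. For every merge rule, there are an admissible problem and a time $K\le\tau\log_\rho\frac A{\eta\sigma}+C$ such that
$$\Pr\Big(\max_{t\le K}D_t\ge A\Big)\ge\frac13 .$$
If $\xi=1$, the problem also satisfies $\Delta\le CKA^2$.

In particular, a stable rule exists if $\rho_*<1$, and none exists if $\rho_*>1$.

To see the size of the transition, fix $\Delta$, take $\xi=1$, and let $\sigma\to0$. Below the threshold, the mean squared distance between workers is $O(\sigma^2)$. Above it, under every rule, the squared distance can reach order $\Delta/\log(1/\sigma)$ within $O(\log(1/\sigma))$ steps.

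For $d\le\tau$, the optimum is explicit. Let
$$\mathcal D=\{w\in\mathbb C:|w-c|\le r\},\qquad Z=\{w^d:w\in\mathcal D\}.$$
Let $z_*$ be a point of $Z$ with largest imaginary part, and put
$$\rho(\alpha)=\xi b^{\tau-d}\max_{z\in Z}|z-\alpha|.$$

**Theorem 2 (One Gain Is Optimal).** Let $d\le\tau$.

(a) With $\alpha_*=\operatorname{Re}z_*$,
$$\rho_*=\xi b^{\tau-d}\operatorname{Im}z_*=\rho(\alpha_*).$$

(b) If $\rho(\alpha)<1$, rule (2) satisfies
$$V_t\le\frac{4b^{4\tau}\,\eta^2\sigma^2\tau}{(1-\rho(\alpha))^2}\qquad\text{for all }t.\tag{4}$$
If $\rho(\alpha)>1$, rule (2) is not stable.

**Corollary 1 (Geometric Mean).** Let $\xi=1$ and $d\le\tau$.

- If $\eta\tau\sqrt{\ell L}\le1/3$, the gain $\alpha_*$ is stable.
- If $\eta d\sqrt{\ell L}>\pi/2$, no merge rule is stable.
- If $\eta dL>\pi$, the standard gain $\alpha=1$ is not stable, however small $\ell$ is.

A second closed form holds when an all-reduce starts at every step.

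**Theorem 3 (Fully Pipelined Averaging).** Let $\xi=\tau=1$, and let $\varphi\in(0,\frac\pi{d+1})$ solve $\sin((d+1)\varphi)=c\sin(d\varphi)$. Then $\rho_*-1$ has the sign of
$$\eta\sqrt{\ell L}-2\sqrt c\,\sin(\varphi/2).$$
For $\ell=L$, the threshold is $\eta L=2\sin\frac{\pi}{4d+2}$.

The last number is also the classical stability limit of the single recursion $y_{t+1}=y_t-ay_{t-d}$ [20].

### D. Convergence Rate

**Corollary 2 (Convergence).** For $\xi=1$, every merge rule satisfies
$$\frac1K\sum_{t=0}^{K-1}\mathbb E\|\nabla F(\mu_t)\|^2\le\frac{2\Delta}{\eta K}+\frac{\eta L\sigma^2}M+L^2\max_{t<K}V_t .$$
Whenever $\rho_*<1$, a linear rule makes the last term $O(\sigma^2)$ uniformly in $K$. For $d\le\tau$, the gain $\alpha_*$ does so with the explicit bound (4).

For fixed $d\le\tau$, we have $\rho_*\to0$ as $\eta\to0$. Taking $\eta$ proportional to $\sqrt{M/K}$ therefore recovers the usual $O(1/\sqrt{MK})$ rate for large $K$.

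## IV. Comparison of Merge Rules

### A. Stable Learning Rates

For $d\le\tau$, DaSGD has $\rho(0)=\xi b^\tau$. Its threshold is $\eta\ell=\xi^{-1/\tau}-1$, which tends to zero as $\xi\to1$. The optimal gain replaces the factor $b^d$ in $\rho(0)$ by $\operatorname{Im}z_*$.

For $\ell=L$, the binomial theorem gives $\rho(1)=\xi b^{\tau-d}(b^d-1)$. Table I compares the resulting thresholds. Its first three rows use the schedule $\tau=d+1$ recommended in [1].

**Table I.** Limit of the critical value of $\eta Ld$ as $d\to\infty$, for $\ell=L$.

| Merge | Period | $\xi$ | Critical $\eta Ld$ |
|---|---|---|---|
| DaSGD | $d+1$ | any | $\ln(1/\xi)$ |
| Standard correction | $d+1$ | $1$ | $\ln2\approx0.693$ |
| Optimal, with $\alpha_*\approx1.31$ | $d+1$ | $1$ | $\approx0.821$ |
| Optimal | $1$ | $1$ | $\pi/2\approx1.571$ |

### B. Failure to Converge

For the existing merges, losing consensus can also prevent convergence.

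**Theorem 4 (Failure of Existing Merges).** Let $M=2$, $d\le\tau$ and $0\le\alpha\le1$, and suppose that $\xi b^{\tau-d}(b^d-\alpha)>1$. There is $c_0>0$ such that the following holds for all $\Delta_0,\sigma>0$. On some admissible problem in $\mathbb R^2$ with $\Delta\le\Delta_0$, rule (2) satisfies
$$\liminf_{t\to\infty}\|\nabla F(\mu_t)\|^2\ge c_0\Delta_0$$
with probability at least $1/2$.

The hypothesis is exactly $\rho(\alpha)>1$ for DaSGD, and also for the standard correction when $\ell=L$. Consider two workers, large $d$, and a learning rate strictly between the second and third rows of Table I. The standard correction then has a worst-case error floor independent of $\sigma$, while the optimal gain has a floor of $O(\sigma^2)$.

The learning-rate condition in [1] tightens with the round index, so it does not cover these infinite runs at a constant rate.

## V. Design Strategies and Discussion

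### A. Determine How Much Overlapped Work to Keep

For $d\le\tau$, the supremum of the proportions $\xi$ that admit a stable merge is
$$\min\Big\{1,\ \frac1{b^{\tau-d}\operatorname{Im}z_*}\Big\}.$$
For DaSGD's merge it is $b^{-\tau}$. If the first quantity is below one, a worst-case consensus guarantee requires discounting some of the work done during communication.

### B. Tune the Gain Before Enlarging the Messages

For $d\le\tau$, delivering every gradient to every worker gives the same threshold as delivering one average and applying (2). The gain $\alpha_*$ is found by a one-dimensional maximization over the boundary of $\mathcal D$. At a fixed $\xi$, a higher threshold requires earlier or more frequent messages.

### C. Limitations

Theorem 1(b) is a lower bound on consensus. We do not prove that every rule fails to find stationary points when $\rho_*>1$, and we claim no improvement in minimax oracle complexity. The hard objective may depend on the horizon and have very large dimension. The boundary case $\rho_*=1$ is not decided.

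For $d>\tau$, the rule of Theorem 1(a) may store its whole history and average $\tau$ vectors per round. Outer momentum, adaptive local optimizers and varying learning rates are outside model (1).

## VI. Conclusion

For merges that preserve DaSGD's averaged recursion, we have determined the exact worst-case threshold for consensus. Above it, an objective can turn the disagreement into unreported directions faster than any merge can remove it. Below it, a linear merge suffices. When the delay is at most one round, the optimal merge is DaSGD with one additional scalar gain.

## Appendix: Consensus Analysis of Delayed Averaging

### A. Notation and Quoted Results

For two workers, write $\delta_t=x_t^m-x_t^{m'}$. Then $V_t=M^{-2}\sum_{m<m'}\mathbb E\|\delta_t\|^2$. The assumptions give
$$\hat x_{t+1}^m-\hat x_{t+1}^{m'}=(cI+S_t)\delta_t+\chi_t,\qquad\|S_t\|\le r.\tag{5}$$
Here $S_t$ is a matrix of rank at most one, determined by $x_t^m$ and $x_t^{m'}$. The noise $\chi_t$ has conditional mean zero, and $\mathbb E\|\chi_t\|^2\le2\eta^2\sigma^2$.

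**Vector form of a profile.** Suppose that $p$ sustains $\rho$. Put
$$a_t=(\rho^jp_{t-j\tau})_{j\in\mathbb Z},\qquad\kappa_t=(\rho^jk_{t-j\tau})_{j\in\mathbb Z}.$$
Both vectors are supported on $J_t=\{j:0\le t-j\tau\le n\}$. Increasing $t$ by $\tau$ shifts their coordinates by one and multiplies them by $\rho$. Let $\Pi_t$ set to zero the coordinates with $t-j\tau>n$. Then, for every $t$,
$$a_{t+1}=\xi_{t+1}\Pi_{t+1}(ca_t+\kappa_t),\qquad\|\kappa_t\|\le r\|a_t\|.\tag{6}$$
No $a_t$ vanishes, since otherwise all later ones would vanish and $p$ would be zero. Taking norms over one round shows that $\rho_*\le\xi b^\tau$.

**Reflections.** If $\|\kappa\|\le r\|a\|$, there is a symmetric $S$ with $Sa=\kappa$ and $\|S\|\le r$. For nonzero vectors, multiply a symmetric orthogonal map taking $a/\|a\|$ to $\kappa/\|\kappa\|$ by $\|\kappa\|/\|a\|$.

Besides the minimax theorem, we use two classical results.

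- *Walsh's coincidence theorem* [21]. If $f$ is a symmetric multi-affine polynomial and $w_1,\dots,w_d$ lie in a closed disc, then $f(w_1,\dots,w_d)=f(w,\dots,w)$ for some $w$ in that disc.
- *Arveson's distance formula* [17], [18]. Let $(X_{ij})$ be a finite real block matrix whose blocks with $j<i$ may be chosen freely. The smallest attainable operator norm is $\max_l\|(X_{ij})_{i\le l,\,j\ge l}\|$.

### B. Lemmas

**Lemma 1 (Reachable Set).** Let $v_0,\dots,v_d$ be Euclidean vectors with $\|v_0\|=1$ and $\|v_{s+1}-cv_s\|\le r\|v_s\|$. Then some $z\in Z$ satisfies $\operatorname{Re}z=\langle v_d,v_0\rangle$ and $|z|=\|v_d\|$. Moreover,
$$\max_{z\in Z}|z-\operatorname{Re}z_*|=\operatorname{Im}z_* .$$

*Proof.* If some $v_s$ vanishes, then $c\le r$ and $v_d=0$, so $z=0$ works. Otherwise let $m_s=\|v_{s+1}\|/\|v_s\|$, and let $\vartheta_s\in[0,\pi]$ be the angle between $v_s$ and $v_{s+1}$. The hypothesis says that $m_se^{i\vartheta_s}\in\mathcal D$. Since $c>0$, this remains true when $\vartheta_s$ is decreased toward zero.

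The angle $\vartheta$ between $v_0$ and $v_d$ is at most $\sum_s\vartheta_s$. Decrease the angles until their sum is $\vartheta$. This expresses $\|v_d\|e^{i\vartheta}$ as a product of $d$ points of $\mathcal D$. By Walsh's theorem it belongs to $Z$.

For the second claim, write $z_*=w_*^d$ with $w_*\in\mathcal D$, and take any $z=w^d$ with $w\in\mathcal D$. For $\gamma\in[0,1]$, apply the first claim to $v_s=(\sqrt{1-\gamma}\,w_*^s,\sqrt\gamma\,w^s)\in\mathbb C^2=\mathbb R^4$. Since $Z$ is closed under conjugation,
$$(1-\gamma)|z_*|^2+\gamma|z|^2-\big((1-\gamma)\operatorname{Re}z_*+\gamma\operatorname{Re}z\big)^2\le(\operatorname{Im}z_*)^2 .$$
Equality holds at $\gamma=0$, so the derivative of the left side there is nonpositive. That derivative is $|z-\operatorname{Re}z_*|^2-(\operatorname{Im}z_*)^2$. It vanishes at $z=z_*$. ∎

**Lemma 2 (Weights).** If $\rho>\rho_*$, there are $\theta\in(0,1)$ and positive weights $(\omega_t)_{t\ge0}$ with $\omega_{t+\tau}=\rho^{-2}\omega_t$ such that every profile satisfies
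$$r^2\sum_{t=1}^n\omega_tp_t^2\le\theta^2\sum_{s=0}^{n-1}\omega_sk_s^2 .$$

*Proof.* Let $Q_t(p)$ be the right side of (3) minus its left side. Substitute $p_s=\sqrt{\pi_s}$, with $\pi$ in the probability simplex. Each $Q_t$ is a linear function of $\pi$ plus nonnegative multiples of the terms $\sqrt{\pi_s\pi_{s+1}}$. It is therefore concave in $\pi$.

No profile sustains $\rho$, so compactness gives $\max_\pi\min_tQ_t<0$. By the minimax theorem, there are nonnegative $\omega_0,\dots,\omega_{\tau-1}$ with $\max_\pi\sum_t\omega_tQ_t<0$. A small perturbation makes all these weights positive.

Replacing the entries of $p$ by their absolute values does not decrease any $Q_t$. Hence $\sum_{t<\tau}\omega_tQ_t$ is a negative definite quadratic form in $p$. With the weights extended as stated, this form equals $r^2\sum_t\omega_tp_t^2-\sum_s\omega_sk_s^2$. Compactness of the unit sphere gives $\theta<1$. ∎

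The next lemma realizes a sequence of Hessians with one fixed objective. Write $x=(q,y)$, where the scalar $q$ serves as a clock. Given a unit vector $e$ and symmetric matrices $G_0=0,G_1,\dots,G_{K-1}$, define the **linear run** as follows. Start (1) at $x_0=(q_0,0)$, and give worker $m$ at step $t$ the vector
$$\big(\lambda q,\ hy-G_ty/\eta-\mathbf 1_{t=0}\,\varepsilon_m\sigma e\big)$$
in place of its gradient. The $\varepsilon_m$ are independent uniform signs. Because the corrections sum to zero, the $y$-part $\bar y_t$ of the average does not depend on the rule. By induction, $\|\bar y_t\|\le\eta\sigma b^t$ if all $\|G_t\|\le r$.

**Lemma 3 (One Fixed Objective).** Given $\theta\in(0,1)$, $K\ge1$ and $R>0$, there are $\lambda\in(0,L/2]$ and $q_0$, independent of the dimension, with the following property. Suppose that $\|G_t\|\le\theta r$ and that $A+\|\bar y_t\|\le R$ for all $t<K$ and all signs. Then the run on some admissible problem coincides with the linear run, up to and including the first time at which $D_t\ge A$ or $t=K$. If $\xi=1$, this problem has $\Delta\le CKR^2$, where $C$ depends only on $\theta,\eta,L,\ell$.

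*Proof.* The $q$-part of the average in the linear run is $q_t=q_0P_t(1-\eta\lambda)$, where $P_t=1$ for $t\le0$ and
$$P_t(z)=\xi_tzP_{t-1}(z)+(1-\xi_t)P_{t-d}(z).$$
The polynomial $P_t$ has degree exactly $t$. We can therefore choose $\lambda\in[\frac L{4K},\frac L{2K}]$ so that $P_0,\dots,P_K$ take distinct values at $1-\eta\lambda$.

Let $\epsilon=(1-\theta)\ell/(6L)$. Choose $B>1$ and a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$, vanishes on $[B,\infty)$, and satisfies $|v\psi'(v)|,|v^2\psi''(v)|\le\epsilon$. A fixed smooth step function of $\ln v/\ln B$ does this for large $B$.

Choose $q_0$ so that the points $o_t=(q_t,0)$, $0\le t\le K$, are at least $3BR$ apart. Put $\Psi_t(x)=\psi(\|x-o_t\|/R)$ and
$$F(q,y)=\frac\lambda2q^2+\frac h2\|y\|^2-\sum_{t<K}\Psi_t(x)\,\frac{y^\top G_ty}{2\eta}.$$
The cutoffs have disjoint supports. At distance $v$ from $o_t$, we have $\|\nabla\Psi_t\|\le\epsilon/v$ and $\|\nabla^2\Psi_t\|\le\epsilon/v^2$. There the quadratic $y^\top G_ty/(2\eta)$ has absolute value at most $Lv^2/2$ and gradient norm at most $Lv$.

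By the product rule, $\nabla^2F$ is within $3\epsilon L=(1-\theta)\ell/2$ of
$$\operatorname{diag}\Big(\lambda,\ hI-\sum_t\Psi_tG_t/\eta\Big).$$
The spectrum of this matrix lies at least $(1-\theta)\ell/2$ inside $[-\ell,L]$. Thus $F$ has the required curvature. Also $F\ge-LB^2R^2/2$.

Let the oracle add the noise $-\varepsilon\sigma(0,e)$ at $x_0$, with a fresh sign $\varepsilon$, and be exact elsewhere. If the two runs agree through time $t<K$ and $D_t<A$, every worker is within $R$ of $o_t$. The oracle then returns the vectors of the linear run, so the runs agree through time $t+1$.

For $\xi=1$, we have $q_t=q_0(1-\eta\lambda)^t$, and consecutive gaps are at least $q_0\eta\lambda/2$. We may take $q_0=6BR/(\eta\lambda)$. This gives $F(x_0)\le72KB^2R^2/(\eta^2L)$. ∎

### C. Proof of Theorem 1

**Part (a).** Let $f_s^m=\hat x_{s+1}^m-cx_s^m$ and $v_s^m=f_s^m-\frac1M\sum_{m'}f_s^{m'}$. By (1),
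$$x_t^m-\mu_t=\xi_t\big(c(x_{t-1}^m-\mu_{t-1})+v_{t-1}^m\big)+u_t^m .$$
Define $T_{ts}=c^{t-1-s}\xi_{s+1}\cdots\xi_t$ for $0\le s<t$, and $T_{ts}=0$ for $s\ge t$. Let $H$ be any matrix with $H_{ts}=T_{ts}$ whenever $s\ge\nu(t)$. Then
$$u_t^m=\sum_{s<\nu(t)}(H_{ts}-\xi_tcH_{t-1,s})\,v_s^m$$
uses only delivered gradients and sums to zero over $m$. Since $\nu$ is nondecreasing and $\nu(t)\le t-1$ for $t\ge1$, induction gives
$$x_t^m-\mu_t=\sum_{s<t}H_{ts}v_s^m.\tag{7}$$

It remains to choose $H$. Take $\theta$ and the weights from Lemma 2, and let $W=\operatorname{diag}(\sqrt{\omega_t})$. Restrict the indices to $0,\dots,K$. Group the rows by $\nu(t)/\tau$ and the columns by $\lfloor s/\tau\rfloor$. The free entries are exactly the blocks below the diagonal.

The $l$-th corner in Arveson's formula for $WTW^{-1}$ has rows $t\le l\tau+n$ and columns $s\ge l\tau$. By periodicity, its nonzero part is a submatrix of
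$$\big(\sqrt{\omega_t}\,T_{ts}/\sqrt{\omega_s}\big)_{1\le t\le n,\ 0\le s<n}.$$
A profile and its sequence $k$ are related by the bijection $p_t=\sum_sT_{ts}k_s$, $1\le t\le n$. Lemma 2 therefore bounds the norm of this matrix by $\theta/r$.

Arveson's formula now gives $H$ with $\|WHW^{-1}\|\le\theta/r$. Taking an entrywise convergent subsequence as $K\to\infty$ gives one infinite matrix whose leading submatrices all obey this bound.

For two workers, (5) and (7) give $\delta_t=\sum_{s<t}H_{ts}(S_s\delta_s+\chi_s)$. Fix $t$, and use the norm $\|\delta\|_\omega^2=\sum_{s\le t}\omega_s\mathbb E\|\delta_s\|^2$, which is finite by induction. Then
$$\|\delta\|_\omega\le\theta\|\delta\|_\omega+\frac\theta r\|\chi\|_\omega .$$
Consequently,
$$\mathbb E\|\delta_t\|^2\le\frac{2\eta^2\sigma^2}{r^2(1-\theta)^2}\sum_{s\le t}\frac{\omega_s}{\omega_t}\le C\eta^2\sigma^2\sum_{i=0}^{\lfloor t/\tau\rfloor}\rho^{2i}.$$

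**Part (b).** *Step 1: a growing trajectory.* Take a profile that sustains some $\rho_1>\rho$. By (6), there are symmetric matrices $\Gamma_t$, supported on $J_t\times J_t$, with $\Gamma_ta_t=\kappa_t$ and $\|\Gamma_t\|\le r$. Choose them so that $\Gamma_{t+\tau}$ is the shift of $\Gamma_t$. For $\theta\in(0,1]$, consider
$$\tilde a_{t+1}=\xi_{t+1}\Pi_{t+1}(cI+\theta\Gamma_t)\tilde a_t\qquad(t\ge1).\tag{8}$$
Let $E$ be the space of vectors supported on $\{j\le0:1-j\tau\le n\}$. Applying (8) for $\tau$ steps and shifting the coordinates back defines a linear map of $E$ into itself. At $\theta=1$, it has the eigenvector $a_1$ with eigenvalue $\rho_1$. By continuity, we can fix $\theta<1$ for which its spectral radius $\rho_2$ exceeds $\rho$.

Choose $\tilde a_1$, of norm $\xi_1\eta\sigma$, in the real span of the real and imaginary parts of a dominant eigenvector. On this span, the map is similar to $\rho_2$ times an orthogonal map. A single step of (8) expands norms by at most $b$. Hence
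$$C^{-1}\eta\sigma\rho_2^{t/\tau}\le\|\tilde a_t\|\le C\eta\sigma\rho_2^{t/\tau}\qquad(t\ge1).$$
Let $K$ be the first time at which $\|\tilde a_K\|\ge A$. After enlarging $C$, we have $K\le\tau\log_\rho\frac A{\eta\sigma}+C$ and $\sum_{1\le t<K}\|\tilde a_t\|\le CA$.

*Step 2: hidden directions.* Let $J=\bigcup_{t=1}^KJ_t$. Let the $y$-space consist of one block $\mathbb R^N$ for each $j\in J$. Independently for each $j$, draw $\zeta_j$ uniformly from the $N$ basis vectors of its block. Let $U$ be the isometry with columns $\zeta_j$. Consider the linear run with
$$G_t=\theta U\Gamma_tU^\top\quad(1\le t<K),\qquad e=U\tilde a_1/\|\tilde a_1\|.$$

Lemma 3 applies with $R=A+\eta\sigma b^K$. When $\xi=1$, a smaller radius suffices. In that case $\Pi_tU^\top\bar y_t=\bar\varepsilon\tilde a_t$, where $\bar\varepsilon$ is the average sign. Thus $\|\bar y_{t+1}\|\le\|\bar y_t\|+r\|\tilde a_t\|$ for $t\ge1$, and we may take $R=CA$. This gives $\Delta\le CKA^2$. In both cases, $R$, $\lambda$ and $q_0$ are independent of $U$ and $N$.

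In the linear run, the gradients at step $s$ depend only on the seed, the signs, and the $\zeta_j$ with $j\tau\le s$. The corrections at time $t$ therefore involve only directions with $(j+1)\tau\le t-d$, that is, with $t-j\tau>n$. They are independent of all other $\zeta_j$.

Put $v_t=u_t^1-u_t^2$ and $\epsilon=(5Kb^K\sqrt{|J|})^{-1}$. At most $\epsilon^{-2}$ coordinates of $v_t$ exceed $\epsilon\|v_t\|$ in absolute value. Take $N\ge6K|J|\epsilon^{-2}$. A union bound shows that, with probability at least $5/6$,
$$|\langle v_t,(0,\zeta_j)\rangle|\le\epsilon\|v_t\|\quad\text{whenever }1\le t\le K,\ j\in J,\ t-j\tau\le n.\tag{9}$$
With probability at least $1/3$, both (9) and $\varepsilon_1\ne\varepsilon_2$ hold.

*Step 3: the workers separate.* On this event, suppose that $D_t<A$ for all $t\le K$ in the linear run. By (1),
$$\|v_t\|\le D_t+bD_{t-1}+2\eta\sigma\le5A .$$
Let $\beta_t=\Pi_tU^\top(y_t^1-y_t^2)$. We have $\Gamma_t=\Gamma_t\Pi_t$ and $\Pi_{t+1}=\Pi_{t+1}\Pi_t$. Thus $\beta_t$ starts at $\pm2\tilde a_1$ and follows (8), apart from one additive error at each time. By (9), each error has norm at most $5A\epsilon\sqrt{|J|}$. It follows that
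$$\|\beta_K\|\ge2\|\tilde a_K\|-5Kb^KA\epsilon\sqrt{|J|}\ge A,$$
a contradiction.

The linear run therefore reaches $D_t\ge A$ by time $K$ with probability at least $1/3$. The same holds conditionally on some fixed $U$. Lemma 3 transfers this event to an admissible problem.

Finally, $V_t\ge\mathbb ED_t^2/(2M)$, so $\max_{t\le K}V_t\ge A^2/(6MK)$. Letting $A\to\infty$ shows that the rule is not stable. ∎

### D. Proof of Theorem 2

**Part (a).** Suppose that a profile sustains $\rho$. Since $d\le\tau$, the vector $a_\tau$ is supported on coordinate $0$. By (6), it next undergoes $d$ steps of the kind in Lemma 1. Coordinate $0$ is then deleted, and the result is multiplied by $\xi$. Lemma 1 gives $\|a_{\tau+d}\|\le\xi\operatorname{Im}z_*\,\|a_\tau\|$.

The next $\tau-d$ steps each expand the norm by at most $b$. Since $\|a_{2\tau}\|=\rho\|a_\tau\|$, we obtain $\rho\le\xi b^{\tau-d}\operatorname{Im}z_*$.

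Conversely, let $\rho$ equal this bound, and write $z_*=w^d$ with $w\in\mathcal D$. Define
$$p_s=\frac{\operatorname{Im}w^s}\rho,\quad p_{\tau+s}=\operatorname{Re}w^s\quad(0\le s<d),\qquad p_s=b^{s-\tau}\quad(d\le s\le\tau).$$
Identify coordinates $0$ and $1$ with the real and imaginary axes. For $0\le s<d$, we have $a_{\tau+s}=w^s$ and $\kappa_{\tau+s}=(w-c)w^s$, except that the real part of $\kappa_{\tau+d-1}$ is zero. For $d\le s<\tau$, we have $\kappa_{\tau+s}=ra_{\tau+s}$. The profile therefore sustains $\rho$.

The identity $\rho_*=\rho(\alpha_*)$ follows from the second claim of Lemma 1.

**Part (b).** Suppose that $\rho(\alpha)<1$. During the round that starts at $t_0=j\tau$, split $\delta_t=\delta'_t+\delta''_t$, with $\delta'_{t_0}=\delta_{t_0}$ and $\delta''_{t_0}=0$. Propagate both parts by $\xi_{t+1}(cI+S_t)$, using the matrices of (5). Assign the correction $-\xi\alpha\delta_{t_0}$ to $\delta'$ and the noise to $\delta''$.

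Lemma 1 gives, on every sample path,
$$\|\delta'_{t_0+d}\|\le\xi\max_{z\in Z}|z-\alpha|\,\|\delta_{t_0}\|.$$
Hence $\|\delta'_{t_0+\tau}\|\le\rho(\alpha)\|\delta_{t_0}\|$, and $\|\delta'_t\|\le b^\tau\|\delta_{t_0}\|$ throughout the round.

The noise $\chi_t$ is conditionally centered, so
$$\mathbb E\|\delta''_{t+1}\|^2\le b^2\,\mathbb E\|\delta''_t\|^2+2\eta^2\sigma^2 .$$
Thus $\mathbb E\|\delta''_t\|^2\le\Sigma^2:=2\eta^2\sigma^2\tau b^{2\tau}$ throughout the round. By Minkowski's inequality, $(\mathbb E\|\delta_t\|^2)^{1/2}$ is at most $\Sigma/(1-\rho(\alpha))$ at multiples of $\tau$, and at most $2b^\tau\Sigma/(1-\rho(\alpha))$ at all times. Summing over pairs proves (4).

Now suppose that $\rho(\alpha)>1$. Choose $\theta<1$ and $w$ with
$$|w-c|\le\theta r,\qquad\gamma:=\xi(c+\theta r)^{\tau-d}|w^d-\alpha|>1.$$
Use a linear run with $y\in\mathbb R^2=\mathbb C$. On the event $\varepsilon_1\ne\varepsilon_2$, the difference $\delta_t=y_t^1-y_t^2$ is deterministic up to one overall sign. Take $G_t=0$ in the first round, so that $\delta_\tau\ne0$.

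In each later round, use reflections with $G_t\delta_t=(w-c)\delta_t$ for the first $d$ steps, and $G_t=\theta rI$ for the remaining steps. Each such round multiplies $\|\delta_t\|$ by $\gamma$. By Lemma 3, for any $A$ there is an admissible problem on which $D_t\ge A$ within $O(\log(A/\eta\sigma))$ steps, with probability at least $1/2$. As before, this rules out stability. ∎

### E. Proof of Theorem 3

Here $p_t=\sum_{s<t}c^{t-1-s}k_s$ for $1\le t\le d$, and (3) is a single inequality. It has a nonzero solution exactly when $r\|T(\rho)\|\ge1$, where $T(\rho)$ is the triangular matrix with entries $c^{t-1-s}\rho^{s-t}$ for $0\le s<t\le d$. This norm is continuous and strictly decreasing in $\rho$. Hence $\rho_*-1$ has the sign of $r^2-\Lambda$, where
$$\Lambda=\min_{p\ne0}\frac{\sum_{s=0}^{d-1}(p_{s+1}-cp_s)^2}{\sum_{s=1}^dp_s^2}.$$

The numerator has a tridiagonal matrix. Its off-diagonal entries are $-c$, and its diagonal entries are $1+c^2$, except that the last is $1$. The angle $\varphi$ exists by the intermediate value theorem. Substitution shows that $p_s=\sin(s\varphi)$ is an eigenvector with eigenvalue $1+c^2-2c\cos\varphi$. The eigenvector is positive, so this eigenvalue is the smallest by the Perron–Frobenius theorem.

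Since $r^2-(1-c)^2=\eta^2\ell L$, we obtain
$$r^2-\Lambda=\eta^2\ell L-4c\sin^2(\varphi/2).$$
For $\ell=L$, we have $c=1$ and $\varphi=\pi/(2d+1)$. ∎

### F. Proof of Theorem 4

Let $\phi(y)=\frac{y^2}{2(1+y^2)}$. Then $0<\phi'(y)\le\min\{y,1\}$ for $y>0$, and $-\frac14\le\phi''\le1$. Put
$$F(q,y)=\frac L4q^2-(1+\epsilon\sin q)\,\ell'\phi(y).$$
Choose $\ell'<\ell$ close to $\ell$, and then $\epsilon\in(0,1)$ small. We can arrange that $F$ has curvature in $[-\ell,L]$, that $(1+\epsilon)\ell'\le\ell$, and that the hypothesis still holds with $1+\eta(1-\epsilon)\ell'$ in place of $b$.

Start at the origin, so that $\Delta\le\ell/2$. Let the oracle add $\pm\sigma$ to the $y$-coordinate at the origin and be exact elsewhere. With probability $1/2$, the two initial signs differ. By symmetry, the workers are then at $(q_t,\pm y_t)$, and $\mu_t=(q_t,0)$.

A local step sends $y>0$ into $[\Phi(y),by]$, where $\Phi(y)=y+\eta(1-\epsilon)\ell'\phi'(y)$ is increasing and exceeds $y$. A merge gives $y_t=\xi(\hat y_t-\alpha y_{t-d})$. Hence $y_t>0$ for all $t\ge1$. For $j\ge1$, the values $Y_j=y_{j\tau}$ satisfy
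$$Y_{j+1}\ge f(Y_j),\qquad f(Y)=\Phi^{\tau-d}\big(\xi(\Phi^d(Y)-\alpha Y)\big),$$
where powers of $\Phi$ denote iteration. The function $f$ is continuous and positive on $(0,\infty)$, with $f(0)=0$ and $f'(0)>1$.

If $\alpha<1$, then $f(Y)\ge\xi(1-\alpha)Y$. If $\alpha=1$, then $Y_j\le\tau\eta\ell$ for $j\ge2$. In both cases there are $\gamma>1$ and $Y_*>0$, independent of $\sigma$, such that
$$Y_{j+1}\ge\min\{\gamma Y_j,Y_*\}\qquad(j\ge2).$$
Eventually $Y_j\ge Y_*$, and so $y_t\ge b^{-\tau}Y_*$ for all large $t$.

A local step sends $q$ to $(1-\eta L/2)q+\eta\epsilon\ell'\phi(y)\cos q$. Local steps and merges both keep $q$ in $[0,1]$. For all large $t$, it follows that
$$q_t\ge\xi\eta\epsilon\ell'\,\phi(b^{-\tau}Y_*)\cos1 .$$
Since $\|\nabla F(\mu_t)\|=Lq_t/2$, this is a positive lower bound on the gradient norm, independent of $\sigma$. Finally, replace $F$ by $s^2F(\cdot/s)$ with $s^2=2\Delta_0/\ell$, and apply the argument with noise level $\sigma/s$. ∎

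### G. Proofs of the Corollaries and Table I

**Corollary 1.** Put $a=1-\eta L\ge0$. A point $w=me^{i\vartheta}$ belongs to $\mathcal D$ exactly when
$$4cm\sin^2(\vartheta/2)\le(b-m)(m-a).\tag{10}$$

Suppose that $\eta\tau\sqrt{\ell L}\le1/3$. By compactness, it suffices to show that $b^{\tau-d}\operatorname{Im}w^d<1$ for each $w\in\mathcal D$. This is immediate if $b^{\tau-d}m^d<1$. Otherwise,
$$b-m\le b(1-b^{-\tau/d})\le\frac{b\eta\ell\tau}d,\qquad\frac{m-a}m\le\frac{b-a}b\le\frac{2\eta L}b .$$
Since $c\ge1/2$, inequality (10) gives $\sin^2(\vartheta/2)\le\eta^2\ell L\tau/d$. Therefore
$$b^{\tau-d}\operatorname{Im}w^d\le2d\,b^\tau|\sin(\vartheta/2)|\le\tfrac23e^{1/3}<1 .$$

If $\eta d\sqrt{\ell L}>\pi/2$, then (10) is strict at $w=e^{i\pi/(2d)}$. Increasing the modulus slightly gives $\operatorname{Im}z_*>1$, so $\rho_*>1$.

If $\eta dL>\pi$, the ray of angle $\pi/(2d)$ passes at distance $c\sin\frac\pi{2d}<\eta L/2\le r$ from $c$. Thus $Z$ contains a nonzero imaginary number $z$. Since $|z-1|>1$, we have $\rho(1)>1$. ∎

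**Corollary 2.** This is the standard perturbed-descent argument [3]. Let $v_t=\frac1M\sum_m\nabla F(x_t^m)$. Smoothness and independence give
$$\mathbb EF(\mu_{t+1})\le\mathbb E\Big[F(\mu_t)-\eta\langle\nabla F(\mu_t),v_t\rangle+\frac{L\eta^2}2\|v_t\|^2\Big]+\frac{L\eta^2\sigma^2}{2M}.$$
Use the polarization identity, $\eta L\le1$, and $\mathbb E\|\nabla F(\mu_t)-v_t\|^2\le L^2V_t$. This yields
$$\mathbb EF(\mu_{t+1})\le\mathbb EF(\mu_t)-\frac\eta2\mathbb E\|\nabla F(\mu_t)\|^2+\frac{\eta L^2}2V_t+\frac{L\eta^2\sigma^2}{2M}.$$
Summing over $t<K$ proves the bound. ∎

**Table I.** Let $\ell=L$ and $\tau=d+1$, and hold $s=\eta Ld$ fixed as $d\to\infty$. Then $\rho(0)\to\xi e^s$. For $\xi=1$, we have $\rho(1)\to e^s-1$ and $\rho_*\to\max_{|w|\le s}\operatorname{Im}e^w$. These quantities increase with $s$, so the thresholds converge to the points at which the limits equal one.

For $s<\pi/2$, Lagrange multipliers give the maximizer $w=\varphi\tan\varphi+i\varphi$, where $\varphi/\cos\varphi=s$. The maximum equals one when $e^{\varphi\tan\varphi}\sin\varphi=1$, that is, at $\varphi\approx0.6526$. Then $s\approx0.821$ and $\alpha_*\to\cot\varphi\approx1.31$. The last row follows from Theorem 3. ∎
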